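\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\reals}{\mathbb R}
\newcommand{\ints}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\vor}{\operatorname{Vor}}
\newcommand{\calH}{\mathcal H}
\newcommand{\ebf}{\mathbf e}\newcommand{\gbf}{\mathbf g}
\newcommand{\pbf}{\mathbf p}\newcommand{\qbf}{\mathbf q}
\newcommand{\rbf}{\mathbf r}\newcommand{\tbf}{\mathbf t}
\newcommand{\ubf}{\mathbf u}\newcommand{\vbf}{\mathbf v}
\newcommand{\wbf}{\mathbf w}\newcommand{\xbf}{\mathbf x}
\newcommand{\ybf}{\mathbf y}\newcommand{\zbf}{\mathbf z}
\newcommand{\Ibf}{\mathbf I}\newcommand{\Qbf}{\mathbf Q}
\newcommand{\Tbf}{\mathbf T}\newcommand{\onebf}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{On the error performance of tensor products of the $A_n$ lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

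\begin{document}
\maketitle

\begin{abstract}
We show that, as $n\to\infty$, the $n$-fold tensor power of the root lattice $A_n$ attains the Poltyrev capacity of the Gaussian channel under lattice decoding, and that its normalised second moment tends to the optimal value $1/(2\pi e)$. We find the exact noise threshold of the $m$-fold power when $n\to\infty$ and $(m\log n)/n$ has a finite limit. We also show that the cyclotomic integers $\ints[\zeta_\ell]$, with the trace form, are asymptotically optimal quantisers if and only if $\sum_{p\mid\ell}(\log p)/(p-1)\to\infty$.
\end{abstract}

\section{Introduction}

The \emph{root lattice} $A_n$ is the set of integer vectors of length $n+1$ whose entries sum to zero. McKilliam, Subramanian, Viterbo and Clarkson~\cite{MSVC} computed its error probability on the additive white Gaussian noise channel from the moments of its Voronoi cell. They noted that $A_n$ gives a coding gain in low dimensions but is not asymptotically good. Here we impose the same zero-sum check along every axis of an integer array. This gives the \emph{tensor product} $A_{n_1}\otimes\dots\otimes A_{n_m}$.

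We prove that these checks alone are enough to reach the limits of both coding and quantisation. As $n\to\infty$, the lattices $A_n^{\otimes n}$ have vanishing block error probability at every fixed distance below the Poltyrev limit, and their normalised second moment tends to $1/(2\pi e)$. The dual products occur in number theory, since a ring of cyclotomic integers is built from the lattices $A_{p-1}^*$ with $p$ prime. We determine exactly which sequences of these rings are asymptotically optimal quantisers.

Lattices that reach these limits were first obtained by averaging~\cite{Poltyrev,ZF,ELZ}. See~\cite{LDA} for a sparse random construction and~\cite{Ordentlich} for sharper estimates. Polar lattices are a deterministic construction~\cite{polar,polarq}, with component codes selected from the statistics of the channel. The lattices studied here involve no randomness and no selection. Rings of integers of certain number fields were shown in~\cite{VL} to come within a constant gap of capacity. Ducas and van Woerden~\cite{DvW} studied nearest point algorithms for tensor products of the $A_n$ and of their duals.

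Our proof follows the mean square error in estimating the noise, and shows that it rises abruptly as the noise grows. The use of symmetry and an area theorem for this purpose comes from work on Reed--Muller codes~\cite{Kudekar}, as does the idea of combining several correlated looks at one quantity~\cite{RP,AS}. The last step of the decoding argument is that of Elias for product codes~\cite{Elias}. The new ingredient is an entropy inequality between a symmetric lattice $\Lambda$ and $A_n\otimes\Lambda$ that does not depend on the dimension of $\Lambda$. The proof needs factors of growing size. It does not settle the case of $A_n^{\otimes m}$ with $n$ fixed, and it does not supply a fast decoder.

Section~\ref{sec:lat} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:est} develops the estimation of noise modulo a lattice. The entropy inequality is proved in Section~\ref{sec:tensor}. We apply it to the second moment in Section~\ref{sec:moment} and to the probability of error in Section~\ref{sec:error}.

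\section{Lattice decoding, quantisation, and tensor products}\label{sec:lat}

Let $\Lambda$ be a lattice of dimension $N$, and identify its span with $\reals^N$. Write $\vor(\Lambda)$ for its Voronoi cell and $V$ for the volume of this cell. Throughout, $\wbf$ is a standard Gaussian vector, a prime denotes the transpose, and logarithms are natural. With noise variance $\sigma^2$, the lattice decoder fails with probability
\[
P_E(\Lambda,\sigma^2)=\Pr\big(\sigma\wbf\notin\vor(\Lambda)\big).
\]
We measure the noise against the volume by
\begin{equation}\label{eq:s}
s=\log\frac{2\pi e\sigma^2}{V^{2/N}}.
\end{equation}
A sequence of lattices \emph{attains capacity} if $P_E\to0$ for every fixed $s<0$. No sequence has $P_E\to0$ at a fixed $s>0$~\cite{Poltyrev}. The \emph{normalised second moment} is
\[
G(\Lambda)=\frac{1}{NV^{1+2/N}}\int_{\vor(\Lambda)}\|\xbf\|^2\,d\xbf .
\]
It always exceeds $1/(2\pi e)$~\cite{SPLAG}. It is unchanged by scaling, and by taking an orthogonal sum of copies of $\Lambda$.

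Let $\onebf$ be the all ones vector of length $n+1$ and put $\Qbf=\Ibf-\onebf\onebf'/(n+1)$. Then $A_n=\{\zbf\in\ints^{n+1}:\zbf'\onebf=0\}$, and its dual is $A_n^*=\Qbf\ints^{n+1}$. Their volumes are $(n+1)^{1/2}$ and $(n+1)^{-1/2}$. The tensor product of two lattices is generated by the Kronecker product of their generator matrices. In particular
\[
A_n\otimes\Lambda=\Big\{(\zbf_1,\dots,\zbf_{n+1})\in\Lambda^{n+1}:\sum_i\zbf_i=\mathbf 0\Big\},
\qquad A_n^*\otimes\Lambda=(\Qbf\otimes\Ibf)\Lambda^{n+1}.
\]
So $A_{n_1}\otimes\dots\otimes A_{n_m}$ consists of the integer arrays of size $(n_1+1)\times\dots\times(n_m+1)$ in which every line parallel to an axis sums to zero.

The quantity $V^{2/N}$ is multiplicative under tensor products. A factor $A_n$ multiplies it by $e^{\delta_n}$ and a factor $A_n^*$ multiplies it by $e^{-\delta_n}$, where
\[
\delta_n=\frac{\log(n+1)}{n}.
\]
We call $\delta_n$ the \emph{weight} of the factor. It decreases to zero with $n$. For factors of dimensions $n_1,\dots,n_m$ we write
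\[
\tau=\sum_{i}\delta_{n_i},\qquad \tau_K=\sum_{i:\,n_i\geq K}\delta_{n_i}.
\]

Call a lattice \emph{isotropic} if the only linear maps of its span that commute with all of its orthogonal automorphisms are scalars. The lattice $\ints$ is isotropic. So are $A_n$ and $A_n^*$, because the coordinate permutations act absolutely irreducibly on the zero-sum plane. A tensor product of isotropic lattices is isotropic, since the automorphism groups act on the factors separately.

\section{The main results}\label{sec:main}

In the first theorem both the number of factors and their dimensions vary along the sequence.

\begin{theorem}\label{thm:cap}
Consider a sequence of lattices $A_{n_1}\otimes\dots\otimes A_{n_m}$. Suppose that numbers $K\to\infty$ can be chosen along the sequence so that $\tau_K\to\infty$ and
\begin{equation}\label{eq:size}
\tau+\log\max_i n_i=o(K^{1/3}).
\end{equation}
Then the sequence attains capacity.
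\end{theorem}

When the total weight of a power stays bounded, its threshold is given by a one-dimensional integral. Let $f(y)=(2\pi\sigma^2)^{-1/2}\sum_{j\in\ints}e^{-(y+j)^2/2\sigma^2}$ and
\[
\calH(\sigma^2)=\frac12\log(2\pi e\sigma^2)+\int_0^1f(y)\log f(y)\,dy .
\]

\begin{theorem}\label{thm:threshold}
Let $n\to\infty$ and let $m\geq1$ vary so that $m\delta_n\to t\in[0,\infty)$. For fixed $\sigma^2>0$,
\[
P_E(A_n^{\otimes m},\sigma^2)\to
\begin{cases}0&\text{if }\calH(\sigma^2)<t/2,\\ 1&\text{if }\calH(\sigma^2)>t/2.\end{cases}
\]
\end{theorem}

The integral in $\calH$ is positive, so this threshold falls strictly short of capacity. Hence, for $n\to\infty$ and $1\leq m\leq n^{5/4}$, the lattices $A_n^{\otimes m}$ attain capacity if and only if $(m\log n)/n\to\infty$.

Our bound on the second moment needs no condition like~\eqref{eq:size}.

\begin{theorem}\label{thm:moment}
There is an absolute constant $C$ with the following property. If $\Lambda$ is a tensor product whose $i$th factor is $A_{n_i}$ or $A_{n_i}^*$, then for every $K\geq20$,
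\[
1<2\pi e\,G(\Lambda)\leq1+C\big(e^{-\tau_K/9}+(\log K)^{-1/3}\big).
\]
\end{theorem}

\begin{example}
For $A_n^{\otimes n}$ take $K=n$, so that $\tau=\tau_K=\log(n+1)$. For the product of the $A_{p-1}$ over all primes $p\leq x$ take $K=\sqrt x$. Mertens' estimate gives $\tau=\log x+O(1)$ and $\tau_K=\frac12\log x+O(1)$. By Theorems~\ref{thm:cap} and~\ref{thm:moment}, both sequences attain capacity and have $G\to1/(2\pi e)$.
\end{example}

Let $\zeta_\ell$ be a primitive $\ell$th root of unity. Regard $\ints[\zeta_\ell]$ as a lattice with the inner product $\operatorname{Tr}(x\bar y)$.

\begin{theorem}\label{thm:cyc}
Along any sequence of positive integers $\ell$, we have $G(\ints[\zeta_\ell])\to1/(2\pi e)$ if and only if
\[
\sum_{p\mid\ell}\frac{\log p}{p-1}\to\infty,
\]
where the sum is over primes. The same criterion holds for the dual lattices.
\end{theorem}

\section{Estimating noise modulo a lattice}\label{sec:est}

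Let $\xbf$ be a nondegenerate Gaussian vector in $\reals^N$ and let $\ybf=\xbf\bmod\Lambda$. Write $h$ for differential entropy and $H$ for discrete entropy. Then $H(\xbf\mid\ybf)=h(\xbf)-h(\ybf)$, and $\log V-h(\ybf)$ is the relative entropy of $\ybf$ from the uniform distribution on $\reals^N/\Lambda$. The next lemma is a form of de Bruijn's identity (compare~\cite{GSV}). Its proof is in Appendix~\ref{app:bruijn}.

\begin{lemma}\label{lem:bruijn}
Let $\xbf=\xbf_0+\sigma\sqrt\eta\,\gbf$, where $\gbf$ is standard Gaussian in a subspace and $\xbf_0$ is an independent nondegenerate Gaussian vector in the orthogonal complement. Put $\hat\gbf=\E[\gbf\mid\ybf]$. Then
\[
\frac{d\,h(\ybf)}{d\log\eta}=\frac12\E\|\hat\gbf\|^2,\qquad
\frac{d\,H(\xbf\mid\ybf)}{d\log\eta}=\frac12\E\|\gbf-\hat\gbf\|^2 .
\]
\end{lemma}

For the rest of this section $\Lambda$ is isotropic and $\xbf=\sigma\wbf$. Define the \emph{estimate} and the \emph{residual} at variance $\sigma^2$ by
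\[
\pbf(\wbf)=\E[\wbf\mid\sigma\wbf\bmod\Lambda],\qquad \rbf(\wbf)=\wbf-\pbf(\wbf).
\]
Both functions commute with the automorphisms of $\Lambda$, and in particular they are odd. By isotropy there is a number $F$ with
\begin{equation}\label{eq:iso}
\E\,\rbf\wbf'=\E\,\rbf\rbf'=F\,\Ibf,\qquad \E\,\pbf\wbf'=\E\,\pbf\pbf'=(1-F)\,\Ibf .
\end{equation}
We have $F>0$ because $\ybf$ does not determine $\xbf$, and $F<1$ because $\ybf$ is not uniform. Define the \emph{equivocation} $D$ and the \emph{redundancy} $R$ by
\[
D=\frac{H(\xbf\mid\ybf)}{N},\qquad R=\frac{\log V-h(\ybf)}{N}.
\]
For $\Lambda=\ints$ the equivocation is $\calH(\sigma^2)$. We regard $F$, $D$ and $R$ as smooth functions of the parameter $s$ in~\eqref{eq:s}, and add the lattice as a subscript when needed.

By definition $D(s)-R(s)=s/2$. As $s\to-\infty$ we have $D\to0$, because $ND$ is at most the entropy of the lattice point nearest to $\xbf$. As $s\to\infty$ the density of $\ybf$ tends uniformly to $1/V$, so $R\to0$. Lemma~\ref{lem:bruijn} now gives
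\begin{equation}\label{eq:area}
D(s)=\frac12\int_{-\infty}^sF,\qquad R(s)=\frac12\int_s^\infty(1-F).
\end{equation}

\begin{lemma}\label{lem:looks}
Let $(\qbf,a)$ be either $(\rbf,F)$ or $(\pbf,1-F)$. Let $\wbf_1,\wbf_2$ be jointly Gaussian standard vectors with $\E\,\wbf_1\wbf_2'=\rho\Ibf$, where $0\leq\rho\leq1$. Then
\[
\E\,\qbf(\wbf_1)'\wbf_2=Na\rho,\qquad
\E\,\qbf(\wbf_1)'\qbf(\wbf_2)\leq N\big(a^2\rho+a(1-a)\rho^3\big).
\]
\end{lemma}
\begin{IEEEproof}
Expand $\qbf$ in Hermite polynomials. Only odd degrees occur. By~\eqref{eq:iso} the part of degree one is $a\wbf$, and the other parts have total squared norm $N(a-a^2)$. In the inner product of a function of $\wbf_1$ with a function of $\wbf_2$, the terms of degree $d$ are multiplied by $\rho^d$. Both claims follow.
\end{IEEEproof}

\begin{lemma}\label{lem:F}
The function $F$ is the distribution function of a random variable $S$ with mean zero, and
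\begin{equation}\label{eq:logistic}
\frac{dF}{ds}\geq2F(1-F),\qquad F\geq1-e^{-4D}.
\end{equation}
The variance $v(\Lambda)=\E S^2$ satisfies
\begin{equation}\label{eq:v}
v(\Lambda)\leq3\int_{-\infty}^\infty F(1-F)\,ds\leq\frac32,\qquad D(0)\leq\frac{\sqrt{v(\Lambda)}}4 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $s<s_1$, put $\rho^2=e^{s-s_1}$ and $a=1-F(s_1)$, and let $\pbf,\pbf_1$ be the estimates at $s,s_1$. With $\tilde\wbf$ an independent copy of $\wbf$, set
\[
\tbf=\E\big[\pbf_1(\rho\wbf+\sqrt{1-\rho^2}\,\tilde\wbf)\mid\wbf\big].
\]
This is a function of $\sigma\wbf\bmod\Lambda$, where $\sigma$ corresponds to $s$. So Lemma~\ref{lem:looks} gives $\E\,\tbf'\pbf=\E\,\tbf'\wbf=Na\rho$. The same lemma with correlation $\rho^2$ gives $\E\|\tbf\|^2\leq N(a^2\rho^2+a(1-a)\rho^6)$. By the Cauchy--Schwarz inequality,
\[
1-F(s)\geq\frac{a}{a+(1-a)\rho^4}.
\]
This says that $e^{-2s}F/(1-F)$ is nondecreasing, which is the first part of~\eqref{eq:logistic}. In particular $F$ increases. By~\eqref{eq:area} its limits are $0$ and $1$, and $D(0)=R(0)$ says that $\E S=0$. Hence $D(0)=\E|S|/4\leq\sqrt{v(\Lambda)}/4$.

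Integrating the differential inequality gives
\[
\int_{-\infty}^sF\leq\frac12\log\frac1{1-F(s)},\qquad
\int_s^\infty(1-F)\leq\frac12\log\frac1{F(s)},\qquad
\int_{-\infty}^\infty F(1-F)\leq\frac12 .
\]
The first of these completes~\eqref{eq:logistic}. Let $s_0$ be the median of $S$. Since $\log(1/F)\leq3F(1-F)$ for $\frac12\leq F\leq1$, the second gives
\[
\E(S-s_0)_+^2=2\int_{s_0}^\infty\Big(\int_s^\infty(1-F)\Big)ds\leq3\int_{s_0}^\infty F(1-F)\,ds .
\]
The lower tail is bounded in the same way, and $v(\Lambda)\leq\E(S-s_0)^2$.
\end{IEEEproof}

We call $v(\Lambda)$ the \emph{spread} of $\Lambda$. When it is small, $F$ climbs from near $0$ to near $1$ in a short interval around the Poltyrev limit $s=0$.

\section{The lattices $A_n\otimes\Lambda$ and $A_n^*\otimes\Lambda$}\label{sec:tensor}

In~\cite{MSVC} the lattice $A_n$ is analysed by returning to $\ints^{n+1}$ and treating the direction $\onebf$ separately. We do likewise with $\Lambda^{n+1}$. Shrinking the noise along $\onebf$ leads to $A_n\otimes\Lambda$, and stretching it leads to $A_n^*\otimes\Lambda$. For $a,\rho\in[0,1]$ put
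\[
M(a,\rho)=\frac{a(1+n\rho)}{1+n\rho a+n\rho^3(1-a)} .
\]
The denominator is at most $1+n\rho$, so
\begin{equation}\label{eq:M}
M(a,\rho)-a\geq a(1-a)\frac{n(\rho-\rho^3)}{1+n\rho}\geq0 .
\end{equation}

\begin{lemma}\label{lem:step}
Let $\Lambda$ be isotropic and $n\geq1$. For every $s$,
\begin{align}
D_{A_n\otimes\Lambda}(s-\delta_n)&\leq D_\Lambda(s)-\frac12\int_0^1\frac{M(a,\rho)}{1+n\rho}\,d\rho,
& a&=F_\Lambda\big(s+\log(1-\rho)\big),\label{eq:primal}\\
R_{A_n^*\otimes\Lambda}(s+\delta_n)&\leq R_\Lambda(s)-\frac12\int_0^1\frac{M(a,\rho)}{1+n\rho}\,d\rho,
& a&=1-F_\Lambda\big(s-\log(1-\rho)\big).\label{eq:dual}
\end{align}
In each line the first two terms refer to the same noise variance $\sigma^2$.
\end{lemma}
\begin{IEEEproof}
Put $k=n+1$. Let $\wbf=(\wbf_1,\dots,\wbf_k)$ be standard Gaussian in $(\reals^N)^k$ and let $\gbf=k^{-1/2}\sum_i\wbf_i$. For $\eta>0$ define
\[
\Tbf=\Qbf+\sqrt\eta\,(\Ibf-\Qbf),\qquad \xbf=\sigma(\Tbf\otimes\Ibf)\wbf,\qquad
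\ybf=\xbf\bmod\Lambda^k,\qquad\hat\gbf=\E[\gbf\mid\ybf].
\]
Lemma~\ref{lem:bruijn} applies with the subspace $\onebf\otimes\reals^N$.

To prove~\eqref{eq:primal} take $\eta=(1-\rho)/(1+n\rho)$ with $0\leq\rho<1$. Let $\ebf_i$ be the $i$th coordinate vector of $\reals^k$ and put $\vbf_i=\sqrt{1-\rho}\;\Tbf^{-1}\ebf_i$. Since $\Tbf^{-2}=\Ibf+\frac{\rho}{1-\rho}\onebf\onebf'$, the $\vbf_i$ are unit vectors with mutual inner products $\rho$. Also $\vbf_i'\onebf=\sqrt{1+n\rho}$. So the vectors $\ubf_i=(\vbf_i'\otimes\Ibf)\wbf$ are standard Gaussian in $\reals^N$, and
\begin{equation}\label{eq:corr}
\E\,\ubf_i\ubf_j'=\rho\,\Ibf\quad(i\neq j),\qquad \E\,\ubf_i\gbf'=\sqrt{(1+n\rho)/k}\;\Ibf .
\end{equation}
Fix $i$ and write $\wbf=\vbf_i\otimes\ubf_i+\wbf^\perp$, where $\wbf^\perp$ is independent of $\ubf_i$. Then
\[
\xbf=\ebf_i\otimes\sigma\sqrt{1-\rho}\,\ubf_i+\sigma(\Tbf\otimes\Ibf)\wbf^\perp .
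\]
Thus $\ybf$ is a function of $\wbf^\perp$ and $\sigma\sqrt{1-\rho}\,\ubf_i\bmod\Lambda$. If $\rbf$ is the residual for $\Lambda$ at variance $(1-\rho)\sigma^2$, it follows that $\E[\rbf(\ubf_i)\mid\ybf]=\mathbf 0$.

Put $\tbf=\sum_i\rbf(\ubf_i)$. With $a$ as in~\eqref{eq:primal}, Lemma~\ref{lem:looks} and~\eqref{eq:corr} give
\begin{equation}\label{eq:t}
(\E\,\tbf'\gbf)^2=kN^2a^2(1+n\rho),\qquad
\E\|\tbf\|^2\leq kNa\big(1+n\rho a+n\rho^3(1-a)\big).
\end{equation}
Because $\E[\tbf\mid\ybf]=\mathbf 0$ we have $\E\,\tbf'\gbf=\E\,\tbf'(\gbf-\hat\gbf)$. The Cauchy--Schwarz inequality gives
\[
\E\|\gbf-\hat\gbf\|^2\geq N\,M(a,\rho).
\]

At $\eta=1$ we have $H(\xbf\mid\ybf)=kND_\Lambda(s)$. Given $\gbf$, knowing $\ybf$ is the same as knowing $\sigma(\Qbf\otimes\Ibf)\wbf$ modulo $A_n\otimes\Lambda$, and $(\Qbf\otimes\Ibf)\wbf$ is independent of $\gbf$. So for every $\eta$,
\[
H(\xbf\mid\ybf)\geq H(\xbf\mid\ybf,\gbf)=nND_{A_n\otimes\Lambda}(s-\delta_n).
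\]
Integrating Lemma~\ref{lem:bruijn} from $\eta=1$ towards $\eta=0$ now yields
\[
nD_{A_n\otimes\Lambda}(s-\delta_n)\leq kD_\Lambda(s)-\frac12\int_0^1M(a,\rho)\Big(\frac1{1-\rho}+\frac n{1+n\rho}\Big)d\rho .
\]
We have $M\geq a$, and $\frac12\int_0^1a\,d\rho/(1-\rho)=D_\Lambda(s)$ by~\eqref{eq:area}. This proves~\eqref{eq:primal}.

To prove~\eqref{eq:dual} take $\eta=(1+n\rho)/(1-\rho)$ and $\vbf_i=\sqrt{1-\rho}\;\Tbf\ebf_i$. These are the same vectors as before, so~\eqref{eq:corr} holds. Now the $i$th block of $\xbf$ is $\sigma\ubf_i/\sqrt{1-\rho}$. Let $\pbf$ be the estimate for $\Lambda$ at variance $\sigma^2/(1-\rho)$. Then $\tbf=\sum_i\pbf(\ubf_i)$ is a function of $\ybf$, and it satisfies~\eqref{eq:t} with $a$ as in~\eqref{eq:dual}. Hence $\E\,\tbf'\gbf=\E\,\tbf'\hat\gbf$ and $\E\|\hat\gbf\|^2\geq NM(a,\rho)$.

The relative entropy of $\ybf$ from uniform is $kNR_\Lambda(s)$ at $\eta=1$. For every $\eta$ it is at least $nNR_{A_n^*\otimes\Lambda}(s+\delta_n)$. Indeed $\Qbf\otimes\Ibf$ maps $\ybf$ to $\sigma(\Qbf\otimes\Ibf)\wbf$ modulo $A_n^*\otimes\Lambda$, and maps the uniform distribution to the uniform distribution. Integrate Lemma~\ref{lem:bruijn} from $\eta=1$ towards infinity and finish as before.
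\end{IEEEproof}

The lemma implies that each large factor contracts the spread, up to a small additive error.

\begin{lemma}\label{lem:spread}
If $\Lambda$ is a tensor product whose $i$th factor is $A_{n_i}$ or $A_{n_i}^*$, and $K\geq20$, then
\[
v(\Lambda)\leq\frac32e^{-\tau_K/3}+\frac{\pi^2}{\log K}.
\]
\end{lemma}
\begin{IEEEproof}
Let $L$ be isotropic and $n\geq20$. Write $F,D,v$ for $L$ and $D_1,v_1$ for $A_n\otimes L$. The measure $d\mu=d\rho/(1+n\rho)$ on $[0,1]$ has mass $\delta_n$, and $2D(s)-2D(s-\delta_n)\leq\delta_nF(s)$. So~\eqref{eq:primal} gives
\[
2D_1(s-\delta_n)-2D(s-\delta_n)\leq\int\big(F(s)-a\big)\,d\mu-\int\big(M(a,\rho)-a\big)\,d\mu,
\]
where $a=F(s+\log(1-\rho))$. We integrate this over all $s$.

Since $2D(s)=\E(s-S)_+$ and $\E S=0$, we have $\int(2D(s)-s_+)\,ds=v/2$. The left side therefore integrates to $(v_1-v)/2$. The first term on the right integrates to
\[
\int_0^1\frac{-\log(1-\rho)}{1+n\rho}\,d\rho\leq\frac1n\int_0^1\frac{-\log(1-\rho)}{\rho}\,d\rho=\frac{\pi^2}{6n}.
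\]
By~\eqref{eq:M} and~\eqref{eq:v}, the subtracted term integrates to at least
\[
\frac v3\int_0^1\frac{n(\rho-\rho^3)}{(1+n\rho)^2}\,d\rho
\geq\frac v3\Big(\delta_n-\frac1{n+1}-\frac1{2n}\Big)\geq\frac{v\,\delta_n}6,
\]
where we used $\log(n+1)\geq3$. Hence
\[
v_1\leq\Big(1-\frac{\delta_n}3\Big)v+\frac{\delta_n}3\cdot\frac{\pi^2}{\log(n+1)}.
\]
Replacing $S$ by $-S$ turns~\eqref{eq:dual} into~\eqref{eq:primal}, so the same bound holds for $A_n^*\otimes L$.

Start from the product of the factors with $n_i<K$, or from $\ints$ if there are none. Its spread is at most $3/2$ by~\eqref{eq:v}. Attaching the other factors one at a time gives the result.
\end{IEEEproof}

\section{The second moment}\label{sec:moment}

We bound the second moment by following the heat flow on $\reals^N/\Lambda$, in the manner of Otto and Villani~\cite{OV}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:moment}]
Let $q(\ybf)$ be the squared distance from $\ybf$ to $\Lambda$. It is Lipschitz on the torus and $\|\nabla q\|^2=4q$ almost everywhere. Let $f_u$ be the density of $\sqrt u\,\wbf\bmod\Lambda$ and put $\psi(u)=\int qf_u$. Then $\psi(0+)=0$ and $\psi(\infty)=NV^{2/N}G(\Lambda)$. We have $\partial_uf_u=\frac12\Delta f_u$, and $\int\|\nabla f_u\|^2/f_u=N(1-F)/u$ by~\eqref{eq:score} and~\eqref{eq:iso}. So
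\[
\frac{d\psi}{du}=-\frac12\int(\nabla q)'\,\nabla f_u\leq\sqrt{\psi\,N(1-F)/u}.
\]
Integrating the resulting bound on the derivative of $\sqrt\psi$, and substituting $u=V^{2/N}e^s/(2\pi e)$, gives
\[
\sqrt{2\pi e\,G(\Lambda)}\leq\frac12\int_{-\infty}^\infty e^{s/2}\sqrt{1-F(s)}\,ds .
\]
The range $s<0$ contributes at most $1$. Write $v=v(\Lambda)$. For $0<s\leq2$, Chebyshev's inequality gives $\sqrt{1-F(s)}\leq(v/s^2)^{1/3}$. It also gives $1-F(2)\leq v/4\leq3/8$. Since $e^{2s}(1-F)/F$ is nonincreasing, $1-F(s)\leq ve^{-2(s-2)}$ for $s\geq2$. Therefore $2\pi e\,G(\Lambda)\leq1+O(v^{1/3})$ with an absolute constant. Lemma~\ref{lem:spread} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cyc}]
Let $r$ be the product of the primes dividing $\ell$, and let $\Lambda=\bigotimes_{p\mid\ell}A_{p-1}^*$. Up to scale, $\ints[\zeta_\ell]$ is an orthogonal sum of $\ell/r$ copies of $\Lambda$. This is well known (see~\cite{DvW}), for the following reasons. The $p$ powers of $\zeta_p$ have Gram matrix $p\Qbf$. The rings and their trace forms are multiplicative over coprime orders. Finally, $\zeta_\ell$ has minimal polynomial $x^{\ell/r}-\zeta_r$ over $\mathbb Q(\zeta_r)$, so the modules $\zeta_\ell^j\ints[\zeta_r]$ with $0\leq j<\ell/r$ are orthogonal.

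It is therefore enough to treat $\Lambda$ and its dual $\Lambda^*=\bigotimes_{p\mid\ell}A_{p-1}$. The sum in the theorem is $\tau$. The primes are distinct, so $\tau\to\infty$ implies $\tau_K\to\infty$ for each fixed $K$. Sufficiency now follows from Theorem~\ref{thm:moment}.

For necessity, let $L$ be $\Lambda$ or $\Lambda^*$ and suppose that $s_0=\log(2\pi e\,G(L))\to0$. Let $\ubf$ be uniform on $\vor(L)$ and put $\sigma^2=G(L)V^{2/N}$. The relative entropy of $\ubf$ from $\sigma\wbf$ is $Ns_0/2$. Talagrand's inequality~\cite{Talagrand} states that a vector at relative entropy $\kappa$ from $\sigma\wbf$ can be coupled with it at mean square distance at most $2\sigma^2\kappa$. So we may assume that $\E\|\ubf-\sigma\wbf\|^2\leq N\sigma^2s_0$.

Add independent Gaussian noise of variance $\epsilon\sigma^2$ to both vectors. By joint convexity, the relative entropy between the results, in either order, is at most $Ns_0/(2\epsilon)$. Modulo $L$ the one obtained from $\ubf$ is uniform, so $R(s_0+\log(1+\epsilon))\leq s_0/(2\epsilon)$. Take $\epsilon=\sqrt{s_0}$. Since $|dR/ds|\leq\frac12$, we obtain $D(0)=R(0)\leq\sqrt{s_0}+s_0/2\to0$. By~\eqref{eq:area},
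\begin{equation}\label{eq:sharp}
F_L(-1)\to0\qquad\text{and}\qquad F_L(1)\to1 .
\end{equation}

Let $c(\sigma^2)\in(0,1)$ be the value of $F$ for $\ints$ at variance $\sigma^2$. The vector $\zbf=\bigotimes_p\Qbf\ebf_1$ belongs to $\Lambda$ and has $0<\|\zbf\|\leq1$. By~\eqref{eq:iso}, $F_L$ is the least mean square error in estimating $\zbf'\wbf/\|\zbf\|$ from $\sigma\wbf\bmod L$. For $L=\Lambda$ this observation is a function of $\sigma\wbf\bmod\ints\zbf$. For $L=\Lambda^*$ it determines $\sigma\zbf'\wbf\bmod1$. The two lattices have $V^{2/N}=e^{-\tau}$ and $e^\tau$ respectively, and $c$ is increasing. Hence
\[
F_\Lambda(-1)\geq c\Big(\frac{e^{-1-\tau}}{2\pi e}\Big),\qquad
F_{\Lambda^*}(1)\leq c\Big(\frac{e^{1+\tau}}{2\pi e}\Big).
\]
In either case~\eqref{eq:sharp} forces $\tau\to\infty$.
\end{IEEEproof}

\section{The probability of error}\label{sec:error}

A small spread makes the equivocation small for $s\leq0$, but this alone does not control the block error probability. We close the gap by setting aside factors of small total weight. By~\eqref{eq:primal}, attaching a factor $A_n$ never increases the equivocation at a fixed noise variance. We first show that a small equivocation in fact falls quickly.

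\begin{lemma}\label{lem:decay}
Let $\Lambda$ be isotropic with equivocation $D\leq1/4$ at some noise variance, and let $n\geq K\geq8$. At the same variance, the equivocation of $A_n\otimes\Lambda$ is at most
\[
D-\frac{\delta_n}6\min\Big(1,\frac{K^{1/3}D}2\Big).
\]
\end{lemma}
\begin{IEEEproof}
Let $a=a(\rho)$ be as in~\eqref{eq:primal}. Put $\omega=n^{-1/3}\leq\frac12$ and $B(\rho)=\int_0^\rho a$. Since $a$ decreases, $\rho a\leq B(\rho)$. Hence
\[
\int_0^\omega\frac{M(a,\rho)}{1+n\rho}\,d\rho\geq\int_0^\omega\frac{a}{2+nB(\rho)}\,d\rho
=\frac1n\log\Big(1+\frac{nB(\omega)}2\Big).
\]
Wherever $D\leq1/4$, the second part of~\eqref{eq:logistic} gives $F\geq2D$, that is, $dD/ds\geq D$. Therefore
\[
B(\omega)\geq2(1-\omega)\big(D(s)-D(s+\log(1-\omega))\big)\geq2(1-\omega)\,\omega D\geq\omega D .
\]
Put $\theta=\min(1,K^{1/3}D/2)$. The logarithm above is at least
\[
\log(1+n^{1/3}\theta)\geq\theta\log(1+n^{1/3})\geq\frac\theta3\log(n+1).
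\]
Substitute this in~\eqref{eq:primal}.
\end{IEEEproof}

\begin{lemma}\label{lem:clean}
Fix $\epsilon>0$. Consider a sequence $\Lambda=A_{n_1}\otimes\dots\otimes A_{n_m}$ satisfying~\eqref{eq:size} with $K\to\infty$, and variances $\sigma^2=O(e^\tau)$. Set aside three disjoint groups of factors, all with $n_i\geq K$, each group having weight at least $\epsilon$. Suppose that the product $\Lambda_0$ of the remaining factors has equivocation tending to zero at variance $e^\epsilon\sigma^2$. Then $P_E(\Lambda,\sigma^2)\to0$.
\end{lemma}
\begin{IEEEproof}
Work far enough along the sequence, and at first with variance $e^\epsilon\sigma^2$. Attach the first group to $\Lambda_0$. By Lemma~\ref{lem:decay}, each factor lowers the equivocation by a sixth of its weight for as long as the equivocation is at least $2K^{-1/3}$. It starts below $\min(\frac14,\frac\epsilon6)$, so it ends below $2K^{-1/3}$. Now attach the second group and call the result $\Lambda_1$. Each of these factors multiplies the equivocation by at most $1-\delta_{n_i}K^{1/3}/12$. So $\Lambda_1$ has equivocation at most $e^{-\epsilon K^{1/3}/12}$. By~\eqref{eq:area}, at the smaller variance $\sigma^2$ it has $F\leq2\epsilon^{-1}e^{-\epsilon K^{1/3}/12}$.

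We next construct a decoder. View each product as a set of integer arrays, and add independent noise of variance $\sigma^2$ to every entry. To decode $\Lambda_1$, project the received array onto the span of $\Lambda_1$, obtaining $\ybf=\zbf+\sigma\wbf$, and round every entry of
\[
\ybf-\sigma\pbf(\ybf/\sigma)=\zbf+\sigma\rbf(\wbf).
\]
This rule commutes with translation by $\Lambda_1$. By~\eqref{eq:iso} and Chebyshev's inequality, each entry is wrong with probability at most $\pi_0=4\sigma^2F$. Put $k=1+\max_in_i$. Condition~\eqref{eq:size} gives $k^4\pi_0\leq1/e$ eventually.

Attach the factors of the third group in pairs. A nonzero array in $A_{n_i}\otimes A_{n_j}$ has at least four nonzero entries, so one wrong entry can be corrected. To decode $A_{n_i}\otimes A_{n_j}\otimes L$, first decode each of its $(n_i+1)(n_j+1)$ slices as a point of $L$. Each position in $L$ then carries a two-dimensional array with one entry from every slice. Replace this array by the point of $A_{n_i}\otimes A_{n_j}$ that differs from it in at most one entry, if there is one. The new rule again commutes with lattice translations.

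Different slices have independent noise. So if entries were wrong with probability at most $\pi$, they are now wrong with probability at most $k^4\pi^2$. The third group has at least $\epsilon K/\log(K+1)$ factors, and hence $J\geq\sqrt K$ pairs. After these, each entry is wrong with probability at most $\exp(-2^J)$. If one factor is left over, decode its slices separately. The number of entries in the full array is
\[
\prod_i(n_i+1)\leq\exp\big(\tau\max_in_i\big)\leq\exp\big(e^{o(K^{1/3})}\big).
\]
By the union bound the whole array is correct with probability tending to one.

The noise arrays that this decoder sends to $\mathbf 0$ form a set whose translates by $\Lambda$ are disjoint. Moving each point of the set to a shortest member of its coset preserves volume and does not decrease the Gaussian density. So the lattice decoder succeeds with at least the same probability.
\end{IEEEproof}

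\begin{IEEEproof}[Proof of Theorem~\ref{thm:cap}]
Fix $s<0$, so that $\sigma^2=e^{s+\tau}/(2\pi e)$, and put $\epsilon=-s/7$. Since $\tau_K\to\infty$ and $K\to\infty$, we can set aside three groups of factors with $n_i\geq K$, each of weight between $\epsilon$ and $2\epsilon$. The product $\Lambda_0$ of the rest has $v(\Lambda_0)\to0$ by Lemma~\ref{lem:spread}. At variance $e^\epsilon\sigma^2$ its parameter~\eqref{eq:s} is at most $s+7\epsilon=0$. By~\eqref{eq:v} its equivocation is at most $\sqrt{v(\Lambda_0)}/4\to0$. Apply Lemma~\ref{lem:clean}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}]
The case $\calH(\sigma^2)>t/2$ is a counting argument, given in Appendix~\ref{app:count}. Suppose that $\calH(\sigma^2)<t/2$ and choose $\epsilon>0$ with
\begin{equation}\label{eq:eps}
2\calH(e^\epsilon\sigma^2)<t-7\epsilon .
\end{equation}
Take $K=n$ and set aside three groups of weight between $\epsilon$ and $2\epsilon$. By Lemma~\ref{lem:clean} it is enough to show that the remaining product $\Lambda_0$ has equivocation tending to zero at variance $e^\epsilon\sigma^2$.

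Suppose instead that this equivocation is at least $d\in(0,\frac14)$ along a subsequence. Build $\Lambda_0$ from $\ints$ one factor at a time. Every partial product then has $D(s)\geq d$. Fix $\omega\in(0,1)$ with $-\log(1-\omega)\leq d$. For $\rho\leq\omega$ we have $D(s+\log(1-\rho))\geq d/2$, so~\eqref{eq:logistic} gives $a\geq d$ in~\eqref{eq:primal}. Therefore
\[
\int_0^1\frac{M(a,\rho)}{1+n\rho}\,d\rho\geq\int_0^\omega\frac{d\rho}{d^{-1}+n\rho(1+\omega^2/d)}
=\frac{(1+o(1))\,\delta_n}{1+\omega^2/d}.
\]
The equivocation starts at $\calH(e^\epsilon\sigma^2)$ and stays nonnegative. Summing~\eqref{eq:primal} over the factors and letting $n\to\infty$ gives $2\calH(e^\epsilon\sigma^2)\geq(t-6\epsilon)/(1+\omega^2/d)$. For small $\omega$ this contradicts~\eqref{eq:eps}.
\end{IEEEproof}

\section{Conclusion}

An entropy inequality was found that compares an isotropic lattice with its tensor product by $A_n$ or $A_n^*$. It shows that, as $n\to\infty$, the powers $A_n^{\otimes n}$ are optimal both for the unconstrained Gaussian channel and for quantisation. It also identifies the sequences of cyclotomic rings that are asymptotically optimal quantisers. The convergence that we prove is slow. For fixed $n\geq20$ and $m\to\infty$ we obtain only $\limsup 2\pi e\,G(A_n^{\otimes m})\leq1+C(\log n)^{-1/3}$, and we do not know whether the powers of one fixed $A_n$ attain capacity.

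\appendix

\subsection{Differentiating entropy on a torus}\label{app:bruijn}

We prove Lemma~\ref{lem:bruijn}. Put $u=\sigma^2\eta$, and let $\nabla$ and $\Delta$ act along the subspace containing $\gbf$. The density $f$ of $\ybf$ is a Gaussian density summed over the lattice. It is smooth and positive, and differentiating term by term gives
\begin{equation}\label{eq:score}
\partial_uf=\frac12\Delta f,\qquad \nabla\log f(\ybf)=-\frac{\hat\gbf}{\sqrt u}.
\end{equation}
Integration by parts on the torus gives
\[
\frac{d\,h(\ybf)}{du}=-\frac12\int\Delta f\,\log f=\frac12\int\frac{\|\nabla f\|^2}f=\frac{\E\|\hat\gbf\|^2}{2u}.
\]
This is the first identity. The second follows because $d\,h(\xbf)/d\log\eta=\frac12\E\|\gbf\|^2$.

\subsection{Counting line sums}\label{app:count}

We prove that $P_E\to1$ in Theorem~\ref{thm:threshold} when $\calH(\sigma^2)>t/2$. Put $k=n+1$ and $T=k^m$. Let $\xbf$ be an array of $T$ independent Gaussian variables of variance $\sigma^2$. Let $\zbf$ be obtained by rounding its entries, and put $\ybf=\xbf-\zbf$. The arrays $\xbf$ that the lattice decoder sends to $\mathbf 0$ lie in distinct cosets of $A_n^{\otimes m}$. So, for fixed $\ybf$, the values of $\zbf$ that lead to correct decoding have distinct lists of line sums.

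There are $J=mT/k$ lines. Each line sum of $\zbf$ has mean zero and variance $O(k)$. Put $b=\sqrt k\log k$. By Markov's inequality, with probability tending to one the absolute values of the line sums total at most $Jb$. The number of integer lists with this property is at most
\[
e^J\Big(\sum_{j\in\ints}e^{-|j|/b}\Big)^J\leq\big(e(1+2b)\big)^J=e^{(t/2+o(1))T}.
\]
The variable $-\log\Pr(\zbf\mid\ybf)$ is a sum of $T$ independent and identically distributed terms with mean $\calH(\sigma^2)$. So for any $\epsilon>0$, with probability tending to one, $\Pr(\zbf\mid\ybf)\leq e^{-(\calH(\sigma^2)-\epsilon)T}$. Combining these facts gives
\[
1-P_E\leq o(1)+e^{(t/2-\calH(\sigma^2)+\epsilon+o(1))T},
\]
which tends to zero when $\epsilon$ is small.

\end{document}
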